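\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\SO}{\mathrm{SO}}
\newcommand{\DLP}{\mathrm{DLP}}
\newcommand{\NLP}{\mathrm{NLP}}
\newcommand{\FIN}{\mathsf{FIN}}
\newcommand{\DT}{\mathrm{DT}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\M}{\mathcal{M}}

\title{Arity versus Alternation\\ in Second-Order Logic and Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares the fragments of second-order logic obtained by fixing an alternating sequence of quantifier blocks and bounding the arity of each block separately. Over finite structures, with all finite input vocabularies admitted, one such fragment is proved to be contained in another exactly when its prefix embeds, block by block, into the other prefix. The separations are unconditional and survive built-in relations. The separating vocabulary depends on the fragments compared. As an application, two arity bounds on disjunctive logic programs with extensional inputs, one on all auxiliary predicates and one on those in disjunctive recursion, are shown to admit only the trivial containments.
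\end{abstract}

\section{Introduction}

Over finite structures, normal logic programs correspond to one block of second-order quantifiers and disjunctive programs to two. Whether the second block adds expressive power is equivalent to the question of NP versus coNP. Zhang and Zhang~\cite{ZZ13} therefore bounded the arity of auxiliary symbols, which controls the size of the search space. For $k>1$ they showed that a disjunctive program of arity $k$ can test the parity of a $2k$-ary relation, while a normal program of arity $2k-1$ cannot, and they asked for better lower bounds.

In their example one alternation pays for half of the arity. This raises a general question: at what rate can arity and alternation be exchanged? Can a block be removed by enlarging the others? Can its arity be lowered by adding blocks, or moved to another place in the prefix? Ajtai~\cite{Ajtai83} showed that arity matters when there is a single block, and Matz and Thomas~\cite{MT97} that alternation matters when all blocks are monadic. Makowsky and Pnueli~\cite{MP96} obtained a hierarchy by raising both resources together. None of these results compares one resource with the other.

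We answer the question for every pair of alternating prefixes. As in~\cite{Ajtai83,ZZ13}, the input vocabulary may depend on the classes compared. The results are as follows. Firstly, for each alternating prefix $\pi$ and each $d$, we give a sentence with prefix $\pi$ that forces its own prefix: over finite structures, every equivalent sentence with at most $d$ nested blocks of arity at most $d$ contains $\pi$ along some branch. This holds with built-in relations and with first-order quantifiers placed anywhere. Secondly, we deduce that containment of prefix classes is purely syntactic. For instance, writing arities as exponents, not every $\forall^1\exists^2\forall^1$ sentence has an equivalent of the form $\exists^9\forall^9\exists^1\forall^9\exists^9$. Thirdly, we apply this to logic programs whose input predicates do not occur in rule heads. In general, the arity of disjunctive recursion cannot be lowered even by one, whatever fixed arity is allowed in the rest of the program.

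\section{Preliminaries}

We write $[m]$ for $\{1,\dots,m\}$, and logarithms are binary. For sets $\Sigma,\Sigma'$ of sentences, $\Sigma\leq_{\FIN}\Sigma'$ means that every sentence of $\Sigma$, in any finite vocabulary, is equivalent over finite structures to a sentence of $\Sigma'$. The subscript is dropped for equivalence over arbitrary structures. A symbol is \emph{built-in} if its interpretation depends only on the domain.

\subsection{Prefixes}

Second-order variables have positive arity, since nullary ones can be removed by first-order means. The \emph{weight} of a $k$-ary predicate variable is $2k$, and that of a $k$-ary function variable is $2k+1$. A \emph{block} is an expression $Q\tau$, where $Q\in\{\exists,\forall\}$ and $\tau$ is a finite set of second-order variables. Its weight is the largest weight in $\tau$.

A \emph{prefix} is a sequence $\pi=(Q_1,\rho_1)\cdots(Q_j,\rho_j)$ with integers $\rho_i\geq2$. It is \emph{alternating} if $Q_i\neq Q_{i+1}$ for all $i<j$. Let $\SO(\pi)$ be the set of sentences $Q_1\tau_1\cdots Q_j\tau_j\,\vartheta$, where $\vartheta$ is first-order and the variables in $\tau_i$ have weight at most $\rho_i$. We say that $\pi$ \emph{embeds} into $\pi'=(Q'_1,\rho'_1)\cdots(Q'_{j'},\rho'_{j'})$ if there is a strictly increasing $f:[j]\to[j']$ with $Q'_{f(i)}=Q_i$ and $\rho'_{f(i)}\geq\rho_i$ for all $i$.

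More generally, let $\psi$ be built from literals by $\wedge$, $\vee$, first-order quantifiers and blocks, in any order. The blocks on a branch of its syntax tree, read from the root, form a prefix. We say that $\psi$ \emph{contains} $\pi$ if $\pi$ embeds into the prefix of some branch. We call $\psi$ \emph{$d$-bounded} if every branch has at most $d$ blocks and all quantified variables have arity at most $d$. There is no bound on the number of variables in a block or on the first-order quantifiers.

\subsection{Logic Programs}

A \emph{program} $\Pi$ is a finite set of rules $B\rightarrow H$, where the body $B$ is a conjunction of literals and the head $H$ is a disjunction of atoms other than equalities. It is \emph{normal} if every head has at most one atom. Predicates that occur in heads are \emph{intensional}.

The \emph{reduct} of $\Pi$ in a structure $\A$ is obtained by instantiating the rules over the domain and replacing each body literal, except the positive intensional ones, by its truth value in $\A$. The structure is a \emph{stable model} if its true intensional atoms form a minimal model of the reduct. This is equivalent to satisfying the sentence $\mathrm{SM}(\Pi)$ of~\cite{FLL11}; see~\cite[Proposition 1]{ZZ13}. A program defines a property through $\exists\tau\,\mathrm{SM}(\Pi)$, where $\tau$ is the set of \emph{auxiliary} symbols. Throughout, inputs are extensional, that is, all intensional predicates belong to $\tau$.

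The \emph{dependency graph} on the intensional predicates has an edge from $P$ to $P'$ if some rule has $P$ in its head and $P'$ positively in its body. A strongly connected component is \emph{disjunctive} if some rule has two head atoms with predicates in it. The \emph{disjunctive arity} of $\Pi$ is the largest arity in a disjunctive component, or $0$ if there is none.

For $a\geq1$ and $0\leq c\leq a$, let $\DLP^{a,c}$ be the set of sentences $\exists\tau\,\mathrm{SM}(\Pi)$ in which $\tau$ consists of predicates of arity at most $a$ and $\Pi$ has disjunctive arity at most $c$. Let $\DLP^a=\DLP^{a,a}$, and let $\NLP^a$ be its restriction to normal programs, so that $\NLP^a\subseteq\DLP^{a,0}$. A subscript $\mathrm F$ also admits auxiliary functions of arity at most $a$.

\subsection{Random Restrictions}

Let $\DT(f)$ be the least depth of a decision tree for the Boolean function $f$. A \emph{$p$-restriction} independently leaves each variable free with probability $p$, and otherwise gives it a uniformly random value. A $p$-restriction followed by an independent $p'$-restriction is a $pp'$-restriction. The only result from circuit complexity that we need is the multi-switching lemma.

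\begin{prop}[\cite{Hastad14}]\label{prop:switch}
There is an absolute constant $c_0\geq1$ with the following property. Apply a $p$-restriction to a family of at most $M$ CNFs and DNFs of width at most $t$, and let $\ell\geq\log(2M)$. Except with probability $M(c_0pt)^D$, there is a decision tree of depth at most $D$ at each leaf of which every restricted member of the family has decision tree depth at most $\ell$.
\end{prop}

\section{A Game on Codewords}\label{sec:game}

In this section we construct the separating properties. Each describes a game in which the players choose codewords in turn. The length of a codeword is tuned so that the corresponding block can guess it, while a block of smaller weight can fix only a vanishing fraction of its symbols. The code is the usual one obtained from an expander.

\begin{lem}\label{lem:code}
For $m\geq1000$ there are quadruples $(\Gamma_1(l),\dots,\Gamma_4(l))\in[m]^4$, one for each $l\in[3m]$, with the following property. If $q\geq2$ and $w$ is uniform in $\Z_q^m$, then any $\lfloor m/1000\rfloor$ of the symbols
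\[
\hat w(l)=w(\Gamma_1(l))+\dots+w(\Gamma_4(l))
\]
are independent and uniform.
\end{lem}

\begin{proof}
Choose all entries independently and uniformly. For $1\leq h\leq m/1000$, the probability that some $h$ quadruples use at most $2h$ indices is at most
\[
\binom{3m}{h}\binom{m}{2h}\Bigl(\frac{2h}{m}\Bigr)^{4h}\leq\Bigl(\frac{12\,\mathrm e^3h}{m}\Bigr)^h\leq4^{-h}.
\]
These bounds sum to less than $1$. So the quadruples can be chosen such that, for every nonempty $J\subseteq[3m]$ with $|J|\leq m/1000$, some index occurs exactly once in the quadruples of $J$. The value of $w$ at that index adjusts one symbol without affecting the others. By induction on $|J|$, the homomorphism $w\mapsto\hat w|_J$ is onto $\Z_q^J$. Hence $\hat w|_J$ is uniform.
\end{proof}

Fix an alternating prefix $\pi=(Q_1,\rho_1)\cdots(Q_j,\rho_j)$ with $Q_1=\exists$, and an integer $d$ with $\rho_i\leq2d+1$ for all $i$. Let $n=s^2$ be a large square, and put
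\[
m_i=s^{\rho_i-1},\qquad \kappa_i=\lfloor m_i/1000\rfloor,\qquad b=3n^d,\qquad q=s^C,
\]
where $C=12000\,\bigl(2(3d+2)(d+2)+1\bigr)$. Note that $3m_i\leq b$. For each $i$, fix quadruples for $m_i$ as in Lemma~\ref{lem:code}.

The game is played on a tree whose root has level $1$ and whose leaves have level $j+1$. A node $v$ of level $i\leq j$ has a child $(v,l,\alpha)$ for each \emph{position} $l\in[3m_i]$ and each $\alpha\in\Z_q$. A \emph{move} at $v$ is an element $w$ of $\M_i=\Z_q^{m_i}$. Let
\[
Z_v(w,J)=\{(v,l,\hat w(l)):l\in J\},\qquad Z_v(w)=Z_v(w,[3m_i]).
\]
An input $x$ assigns a bit to every leaf. A leaf \emph{wins} if its bit is $1$. An inner node $v$ wins if, for some move $w$, no node of $Z_v(w)$ wins. Let $F_n(x)=1$ iff the root wins. The tree has $n^{O(1)}$ nodes.

We encode $x$ by a relational structure $\A_n(x)$ with domain $[n]$, a linear order, and the following further relations.

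\begin{enumerate}
\item A \emph{cell} of level $i$ is a tuple that names an \emph{index} in $[m_i]$ and a \emph{digit} in $\{0,\dots,s-1\}$. If $\rho_i=2k$, the cells are all $k$-tuples, under a fixed bijection with these pairs. If $\rho_i=2k+1$, they are the $(k+1)$-tuples with last entry in $[s]$; the first $k$ entries name the index and the last names the digit. The relation $\textsc{same}_i$ holds of two cells with the same index. The relations $\textsc{first}_i$, $\textsc{next}_i$ and $\textsc{last}_i$ list the cells of each index in the order of their digits.

\item A \emph{view} of level $i$ consists of a $(d+1)$-tuple naming a position $l$ and, for each $r\in[4]$ and $e\in[C]$, a cell $\bar z_{r,e}$ with index $\Gamma_r(l)$. The digits of $\bar z_{r,1},\dots,\bar z_{r,C}$ spell an element of $\Z_q$ in base $s$. The view \emph{denotes} $(l,\alpha)$, where $\alpha$ is the sum of these four elements. The relation $\textsc{view}_i$ holds of the views.

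\item Views $\bar y_1,\dots,\bar y_j$ of levels $1,\dots,j$ denote a sequence of pairs, and hence a leaf. The relation $\textsc{win}$ holds of exactly those sequences of views whose leaf has bit $1$.
\end{enumerate}

The vocabulary depends only on $\pi$ and $d$, and only $\textsc{win}$ depends on $x$.

\begin{lem}\label{lem:def}
There is a sentence $\varphi\in\SO(\pi)$ such that, for all large squares $n$ and all $x$, we have $\A_n(x)\models\varphi$ iff $F_n(x)=1$.
\end{lem}

\begin{proof}
Let $\tau_i=\{X_{i,1},\dots,X_{i,C}\}$ consist of variables of weight $\rho_i$. For a function variable $X$, read $X(\bar z)$ as saying that $\bar z$ lies in its graph. Using $\textsc{same}_i$, write a first-order formula $\mathrm{proper}_i$ saying that each $X_{i,e}$ holds of exactly one cell of each index. Such an interpretation encodes a move $w$, with $X_{i,e}$ giving the $e$-th digit of each entry, and every move has an encoding. Let
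\[
\mathrm{sees}_i(\bar y)=\textsc{view}_i(\bar y)\wedge\bigwedge_{r,e}X_{i,e}(\bar z_{r,e}),
\]
where the $\bar z_{r,e}$ are the corresponding parts of $\bar y$. If $\tau_i$ encodes $w$, the views satisfying this formula denote exactly the pairs $(l,\hat w(l))$. Define $\vartheta_{j+1}=\textsc{win}(\bar y_1,\dots,\bar y_j)$ and
\[
\vartheta_i=\exists\tau_i\bigl[\mathrm{proper}_i\wedge\forall\bar y_i\,(\mathrm{sees}_i(\bar y_i)\rightarrow\neg\vartheta_{i+1})\bigr].
\]
By downward induction, $\vartheta_i$ says that the node denoted by $\bar y_1,\dots,\bar y_{i-1}$ wins.

Pulling out the displayed quantifiers of $\vartheta_1$ gives $\exists\tau_1\forall\bar y_1\forall\tau_2\exists\bar y_2\exists\tau_3\cdots$. For $i<j$, the tuple $\bar y_i$ has the same quantifier as $\tau_{i+1}$. Replace its variables by unary predicates in that block, relativized to singletons in the first-order part. The result is in $\SO(\pi)$.
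\end{proof}

\section{Second-Order Logic}\label{sec:so}

We now show that a $d$-bounded sentence can define $F_n$ only if it contains $\pi$. The plan is to unfold the sentence into a Boolean formula and walk down from its output. We maintain one input, together with many moves that flip the current gate on that input. The walk passes every gate without leaving its level of the game, except at a block with the right quantifier and enough weight. There it advances by one level.

Keep the notation of Section~\ref{sec:game}. Let $\psi$ be any $d$-bounded sentence in the vocabulary of $\A_n(x)$, possibly with additional built-in symbols. Asymptotic notation refers to $n\to\infty$ with $\pi$, $d$ and $\psi$ fixed, and $n$ is always assumed large enough.

Unfold $\psi$ over $[n]$ into a Boolean formula $\Psi$ in the bits of $x$. Each block becomes a \emph{wide} OR or AND gate, with a child for every interpretation of its variables. First-order quantifiers and connectives become \emph{narrow} gates of fan-in at most $n$. Literals become the \emph{inputs} of $\Psi$, which are constants, bits of $x$ or negated bits. The formula $\Psi$ has constant depth and at most $2^{n^{d+1}}$ gates. Put
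\[
t_0=n^{2d+1},\qquad t=n^{3d+2},\qquad p=t^{-(d+1)},\qquad L=2t/p .
\]
These parameters do not depend on $\psi$. The choice of $C$ gives
\begin{equation}\label{eq:q}
q^{1/12000}\geq3L\geq2b .
\end{equation}

\begin{lem}\label{lem:switch}
Replace the inputs of $\Psi$ by arbitrary Boolean functions of decision tree depth at most $t_0$, and apply a $p$-restriction to their variables. Except with probability $2^{-t_0/2}$, every gate then has decision tree depth at most $t$.
\end{lem}

\begin{proof}
The \emph{height} of a gate is the largest number of wide gates on a downward path from it, itself included. Let $t_h=n^ht_0$, so that $t_{d+1}=t$. We apply one $(1/t)$-restriction for each $h=0,\dots,d$. Assume that before round $h$ all inputs and all gates of height less than $h$ have decision tree depth at most $t_h$.

\smallskip\noindent\emph{Claim.} A given gate $g$ of height $h$ has $\DT(g)\leq t_{h+1}$ after round $h$, except with probability $2^{-t_h}$.
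\smallskip

Follow all paths down from $g$, stopping at the first wide gate or input. This exhibits $g$ as a constant-depth circuit with $n^{O(1)}$ gates of unbounded fan-in, applied to functions of decision tree depth at most $t_h$. By inserting gates, we may assume that it has $E=O(1)$ layers and $M=n^{O(1)}$ gates, and that only the first layer reads these functions. Let $\ell=\lceil\log(2M)\rceil$. Split the round into $E$ restrictions with parameters $p_2=\dots=p_E=1/(2c_0\ell)$ and
\[
p_1=(2c_0\ell)^{E-1}/t\leq1/(2c_0t_h).
\]

After the $i$-th of these, we maintain a decision tree of depth at most $(2^{i+1}-2)t_h$ at whose leaves all gates of layer $i$ have decision tree depth at most $\ell$. We start with the trivial tree. At a leaf of the tree for $i-1$, the gates of layer $i$ are CNFs or DNFs of width at most $\ell$, or at most $t_h$ if $i=1$. Apply Proposition~\ref{prop:switch} at every leaf with $D=2^it_h$, and attach the resulting trees. This fails with probability at most
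\[
2^{(2^i-2)t_h}\cdot M\cdot2^{-2^it_h}=M2^{-2t_h}.
\]
So, except with probability $EM2^{-2t_h}\leq2^{-t_h}$, we get $\DT(g)\leq2^{E+1}t_h+\ell\leq nt_h$. This proves the claim.

Restrictions do not increase decision tree depth. A union bound over all gates bounds the total failure probability by $2^{n^{d+1}-t_0}\leq2^{-t_0/2}$.
\end{proof}

Next we describe the inputs used by the walk. A \emph{labeling} $\omega$ has a \emph{flag} coordinate in $\{0,1\}$ for every node other than the root, and a move coordinate $w_v$ for every inner node $v$. Let $N=n^{O(1)}$ be the number of coordinates. In a \emph{random} labeling the coordinates are independent, each node is flagged with probability $q^{-1/2}$, and the moves are uniform.

A labeling gives each node a \emph{status} in $\{0,1\}$. The root has status $0$. A child $u$ of $v$ has status $0$ iff
\[
u\text{ is flagged,}\quad\text{or}\quad v\text{ has status }1\text{ and }u\in Z_v(w_v).
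\]
Let $x(\omega)$ be the input formed by the statuses of the leaves, and write $g(\omega)$ for the value of $g$ on $x(\omega)$. For a set $S$ of non-root nodes, let $\omega+S$ be $\omega$ with all nodes of $S$ flagged.

Given labelings $\omega,\omega'$ and a gate $g$, a set of coordinates is \emph{critical} if copying these coordinates from $\omega'$ into $\omega$ changes the value of $g$, and no proper subset does so. We call $\omega$ \emph{calm} if, for every gate $g$ and every $1\leq D\leq b$, the expected number of critical sets of size $D$, for random $\omega'$, is at most $L^D$.

\begin{lem}\label{lem:base}
There is a labeling $\omega_*$ such that
\begin{enumerate}
\item $\omega_*+S$ is calm whenever $|S|\leq2jb^2$;
\item $F_n(x(\omega_*))=0$, and $F_n(x(\omega_*+Z_{\mathrm{root}}(w)))=1$ for all $w\in\M_1$.
\end{enumerate}
\end{lem}

\begin{proof}
We show that a random labeling has each property with probability $1-o(1)$.

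For property 1, let $\omega,\omega'$ be independent random labelings, and let $U$ contain each coordinate independently with probability $p$. For a gate $g$, let $g_U:\{0,1\}^U\to\{0,1\}$ give the value of $g$ after the indicated coordinates are copied from $\omega'$ into $\omega$. Let $\delta(\omega)$ be the probability, over $\omega'$ and $U$, that $\DT(g_U)>t$ for some $g$. We first show that
\begin{equation}\label{eq:delta}
\mathbb E\,\delta(\omega)\leq2^{-t_0/2}.
\end{equation}

Take two independent random labelings. Introduce a Boolean variable for each coordinate, selecting the first labeling when it is $0$ and the second when it is $1$. For any fixed pair, the status of a leaf depends on at most $2j+1$ of these variables, so Lemma~\ref{lem:switch} applies. Given a $p$-restriction, let $U$ be its set of free variables. Let $\omega$ be the labeling selected when these are set to $0$, and let $\omega'$ consist of the values not selected. Then $(\omega,\omega',U)$ has the required distribution, and the restricted gates are the functions $g_U$. This proves~\eqref{eq:delta}.

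If $\DT(g_U)\leq t$, then $U$ contains at most $t^D$ critical sets of size $D$. Indeed, let $S\subseteq U$ be critical and $S'\subsetneq S$. The tree answers differently on the indicator vectors of $S'$ and $S$, so its path on $S'$ queries an element of $S\setminus S'$. Thus $S$ can be built from $\emptyset$ in $D$ steps with at most $t$ choices each. A fixed set of size $D$ lies in $U$ with probability $p^D$. Hence, for fixed $\omega$, the expected number of critical sets of size $D$ is at most
\[
p^{-D}\bigl(t^D+N^D\delta(\omega)\bigr).
\]
So $\omega$ is calm if $\delta(\omega)\leq N^{-b}$. By Markov's inequality this fails with probability at most $N^b2^{-t_0/2}$.

The labeling $\omega+S$ is distributed as $\omega$ conditioned on an event of probability $q^{-|S|/2}$. Therefore property 1 fails with probability at most
\[
\bigl((N+1)q^{1/2}\bigr)^{2jb^2}N^b\,2^{-t_0/2}=2^{O(n^{2d}\log n)-n^{2d+1}/2}=o(1).
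\]

For property 2, consider a node $v$ of level $i\leq j$. Some set $Z_v(w)$ is entirely flagged with probability at most $q^{m_i}q^{-3m_i/2}\leq q^{-s/2}$. So with probability $1-o(1)$ this happens at no node. Assume so. Then, both in $\omega$ and in $\omega+Z_{\mathrm{root}}(w)$, a non-root node wins iff it has status $1$. This follows by induction from the leaves. An inner node $v$ of status $1$ wins by the move $w_v$. If $v$ has status $0$, its non-winning children are its flagged children, and these include no set $Z_v(w')$. The last argument also shows that the root does not win in $\omega$. In $\omega+Z_{\mathrm{root}}(w)$ it wins by the move $w$.
\end{proof}

We also need to control the set of moves kept by the walk. Let $W\subseteq\M_i$ and $I\subseteq[3m_i]$, with $|I|\leq\kappa_i$, be such that $\hat w|_I$ is the same for all $w\in W$. The pair $(W,I)$ is \emph{spread with defect $\lambda$} if
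\begin{itemize}
\item[(S1)] $|W|\geq2^{-\lambda}q^{-3|I|/4}|\M_i|$;
\item[(S2)] $\Pr_{w\in W}[\hat w|_J=\bar\alpha]\leq q^{-3|J|/4}$ for all $J$ disjoint from $I$ with $|I|+|J|\leq\kappa_i$, and all $\bar\alpha\in\Z_q^J$.
\end{itemize}
By Lemma~\ref{lem:code}, the pair $(\M_i,\emptyset)$ is spread with defect $0$.

\begin{lem}\label{lem:spread}
Let $(W,I)$ be spread with defect $\lambda$. Then $|I|\leq4\lambda/\log q$. Moreover, if $W'\subseteq W$ and $|W'|\geq2^{-\lambda'}|W|$, then some pair $(W'',I')$ with $W''\subseteq W'$ and $I'\supseteq I$ is spread with defect $\lambda+\lambda'$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:code} gives $|W|\leq q^{-|I|}|\M_i|$, and with (S1) this bounds $|I|$. For the second part, consider the sets $J$ disjoint from $I$, with $|I|+|J|\leq\kappa_i$, for which some $\bar\alpha$ satisfies $\Pr_{w\in W'}[\hat w|_J=\bar\alpha]\geq q^{-3|J|/4}$. The empty set qualifies. Take a largest such $J$, and put $I'=I\cup J$ and $W''=\{w\in W':\hat w|_J=\bar\alpha\}$. Then (S1) holds by the choice of $\bar\alpha$, and (S2) by the maximality of $J$.
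\end{proof}

The next lemma says that a gate usually ignores a small part of a spread move. It also usually ignores a fresh choice of moves at the children which that move selects.

\begin{lem}\label{lem:ignore}
Let $\omega$ be calm, $g$ a gate, and $v$ a node of level $i\leq j$. Let $(W,I)$ be spread with $|I|\leq\kappa_i/2$, and suppose that the common set $Z_v(w,I)$, for $w\in W$, is flagged in $\omega$. For $w$ uniform in $W$, each of the following holds with probability at least $1/2$.
\begin{enumerate}
\item $g(\omega+Z_v(w,J))=g(\omega)$ for all $J$ with $|J|\leq\kappa_i/2$.
\item If $i<j$: the value of $g$ is unchanged when the moves of $\omega$ at the nodes of $Z_v(w)\setminus Z_v(w,I)$ are replaced by independent uniform moves. Here the probability is also over the new moves.
\end{enumerate}
\end{lem}

\begin{proof}
If statement 1 fails, then $Z_v(w)$ includes a set $S$ of size at most $\kappa_i/2$ that is minimal with $g(\omega+S)\neq g(\omega)$. Its nodes are unflagged in $\omega$, so their positions are outside $I$. A random $\omega'$ flags all of such a minimal set of size $D$ with probability $q^{-D/2}$, and then the flag coordinates of the set are critical. As $\omega$ is calm, there are at most $(Lq^{1/2})^D$ such sets. By (S2) and~\eqref{eq:q}, the failure probability is at most
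\[
\sum_{D\geq1}(Lq^{1/2})^Dq^{-3D/4}\leq\sum_{D\geq1}3^{-D}=\tfrac12 .
\]

For statement 2, take the new moves from a random $\omega'$ independent of $w$. If the value changes, some critical set consists of move coordinates at nodes of $Z_v(w)\setminus Z_v(w,I)$. Its size $D$ is at most $3m_i$, so $\lfloor\kappa_i/2\rfloor\geq m_i/3000\geq D/9000$. Apply (S2) to $\min(D,\lfloor\kappa_i/2\rfloor)$ of these nodes. It shows that a fixed set of $D$ nodes lies in $Z_v(w)\setminus Z_v(w,I)$ with probability at most $q^{-D/12000}$. By calmness and~\eqref{eq:q}, the failure probability is at most $\sum_{D\geq1}L^Dq^{-D/12000}\leq1/2$.
\end{proof}

We can now carry out the walk.

\begin{prop}\label{prop:main}
Suppose that, for all large squares $n$ and all $x$, we have $\A_n(x)\models\psi$ iff $F_n(x)=1$. Then $\psi$ contains $\pi$.
\end{prop}

\begin{proof}
Let $\varepsilon_i=0$ if $Q_i=\exists$, and $\varepsilon_i=1$ otherwise. A \emph{configuration of level $i$} consists of a gate or input $g$ of $\Psi$, a labeling $\omega$, a node $v$ of level $i$, and a spread pair $(W,I)$ in $\M_i$. We require that $v$ is the root or is flagged in $\omega$, and that for all $w\in W$ the set $Z_v(w,I)$ is flagged in $\omega$ and
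\begin{equation}\label{eq:conf}
g(\omega)=\varepsilon_i,\qquad g(\omega+Z_v(w))=1-\varepsilon_i .
\end{equation}
By Lemma~\ref{lem:base}, the output of $\Psi$, the labeling $\omega_*$, the root and $(\M_1,\emptyset)$ form a configuration of level $1$.

Each step below replaces $g$ by a child, so there are $O(1)$ steps. Each level $i$ is entered with defect $O(\log n)$, and a step within it adds $o(m_i\log n)$ to the defect. By Lemma~\ref{lem:spread} we therefore always have $|I|=o(m_i)$, and in particular $|I|\leq\kappa_i/2$. The steps change the labeling only by adding flags, at most $b+b^2$ per level. By Lemma~\ref{lem:base}, the labeling of every configuration reached is calm. Hence Lemma~\ref{lem:ignore} always applies.

We describe the steps for $Q_i=\exists$. For $Q_i=\forall$, exchange AND with OR and the gate values $0$ and $1$.

\smallskip\noindent\emph{Case 1: $g$ is an AND gate.} Some child has value $0$ at $\omega$, and all children have value $1$ at every $\omega+Z_v(w)$ with $w\in W$. Replace $g$ by that child.

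\smallskip\noindent\emph{Case 2: $g$ is an OR gate that is narrow or comes from a block of weight less than $\rho_i$.} Let its fan-in be $2^{\lambda'}$. If $\rho_i=2k$, then $\lambda'=O(n^{k-1}\log n)$ and $m_i=n^{k-1/2}$. If $\rho_i=2k+1$, then $\lambda'=O(n^k)$ and $m_i=n^k$. In both cases $\lambda'=o(m_i\log n)$.

At least half of the moves in $W$ satisfy statement 1 of Lemma~\ref{lem:ignore}. Among them, there is a set $W'$ with $|W'|\geq2^{-\lambda'-1}|W|$ such that a single child $g'$ has value $1$ at $\omega+Z_v(w)$ for all $w\in W'$. Take $(W'',I')$ from Lemma~\ref{lem:spread}. Let $\eta=\omega+Z_v(w,I')$, which is the same for all $w\in W''$. Since $|I'|\leq\kappa_i/2$, statement 1 gives $g(\eta)=0$, and so $g'(\eta)=0$. Also $\eta+Z_v(w)=\omega+Z_v(w)$ for $w\in W''$. Thus $g'$, $\eta$, $v$ and $(W'',I')$ form a configuration of level $i$.

\smallskip\noindent\emph{Case 3: $g$ is an OR gate from a block of weight at least $\rho_i$.} We \emph{match} this block with $(Q_i,\rho_i)$. If $i=j$, the walk stops. Otherwise, by averaging, fix $w\in W$ for which statement 2 of Lemma~\ref{lem:ignore} holds with probability at least $1/2$ over the new moves.

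Let $u_1,\dots,u_H$ be the nodes of $Z_v(w)$ that are not flagged in $\omega$. By~\eqref{eq:conf} we have $1\leq H\leq b$. For independent uniform $w_1,\dots,w_H\in\M_{i+1}$, put
\[
\eta_0=\omega+Z_v(w),\qquad\eta_h=\eta_{h-1}+Z_{u_h}(w_h)\quad(1\leq h\leq H).
\]
Let $\tilde\omega$ be $\omega$ with the move at each $u_h$ replaced by $w_h$. Moves at flagged nodes affect no status, so $g(\tilde\omega)=0$ with probability at least $1/2$.

We claim that $x(\eta_H)=x(\tilde\omega)$. In $\tilde\omega$ the node $u_h$ has status $1$, since it is unflagged and $v$ has status $0$. In $\eta_H$ it has status $0$, but the set $Z_{u_h}(w_h)$ is flagged. So in both labelings a child of $u_h$ has status $0$ iff it is flagged in $\omega$ or lies in $Z_{u_h}(w_h)$. All other nodes of level $i+2$ have the status they had in $\omega$. The moves at that level and all labels below it agree, and the claim follows.

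By~\eqref{eq:conf}, some child $g'$ of $g$ has $g'(\eta_0)=1$. By the claim, $g'(\eta_H)=0$ with probability at least $1/2$. So for some $h$,
\[
\Pr[\,g'(\eta_{h-1})=1\text{ and }g'(\eta_h)=0\,]\geq1/(2b).
\]
Fix $w_1,\dots,w_{h-1}$ so that this bound still holds, and let $\eta=\eta_{h-1}$. Then $g'(\eta)=1$, and
\[
W'=\{w'\in\M_{i+1}:g'(\eta+Z_{u_h}(w'))=0\}
\]
has density at least $1/(2b)$. By~\eqref{eq:q}, $2b\,q^{-|J|}\leq q^{-3|J|/4}$ for nonempty $J$. With Lemma~\ref{lem:code}, this shows that $(W',\emptyset)$ is spread with defect $\log(2b)$. The node $u_h$ is flagged in $\eta$, and $\varepsilon_{i+1}=1$ because $\pi$ alternates. Thus $g'$, $\eta$, $u_h$ and $(W',\emptyset)$ form a configuration of level $i+1$. All flags added at level $i$, including those from Case 2, lie in $Z_v(w)$ or in the sets $Z_{u_1}(w_1),\dots,Z_{u_{h-1}}(w_{h-1})$. So there are at most $b+b^2$ of them.

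\smallskip\noindent\emph{Case 4: $g$ is an input.} We show that this cannot happen. By~\eqref{eq:conf}, $g$ is not constant, so it reads the status of one leaf. That status depends only on the labels along the path from the root to the leaf, and the path contains at most one child of $v$. By~\eqref{eq:conf} there is such a child, it is unflagged in $\omega$, and it lies in $Z_v(w)$ for every $w\in W$. Its position is then outside $I$, which contradicts (S2).

\smallskip
The walk must therefore stop in Case 3 with $i=j$. It has followed one branch of $\psi$, and the matched blocks give an embedding of $\pi$ into the prefix of that branch.
\end{proof}

\begin{thm}\label{thm:force}
For every nonempty alternating prefix $\pi$ and every $d$, there is a sentence $\varphi\in\SO(\pi)$, in a relational vocabulary depending on $\pi$ and $d$, such that every $d$-bounded sentence equivalent to $\varphi$ over finite structures contains $\pi$. This holds even if the latter sentence may use arbitrary built-in symbols.
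\end{thm}

\begin{proof}
Increasing $d$ only strengthens the statement, so we may assume that $\rho_i\leq2d+1$ for all $i$. If $Q_1=\exists$, combine Lemma~\ref{lem:def} with Proposition~\ref{prop:main}. If $Q_1=\forall$, take the sentence for the prefix with all quantifiers reversed and negate it. Pushing a negation down to the literals reverses every block and preserves $d$-boundedness.
\end{proof}

\begin{thm}\label{thm:class}
For alternating prefixes $\pi$ and $\pi'$, with all finite vocabularies admitted, the following are equivalent:
\begin{enumerate}
\item $\pi$ embeds into $\pi'$;
\item $\SO(\pi)\leq\SO(\pi')$;
\item $\SO(\pi)\leq_{\FIN}\SO(\pi')$.
\end{enumerate}
\end{thm}

\begin{proof}
Statement 1 implies 2 by adding vacuous blocks, and 2 implies 3. Assume 3, with $\pi$ nonempty. Choose $d$ such that all sentences of $\SO(\pi')$, written with negations on atoms only, are $d$-bounded. By Theorem~\ref{thm:force} one of them contains $\pi$, so $\pi$ embeds into $\pi'$.
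\end{proof}

Let $\Sigma^1_{j,k}$ consist of the sentences with $j$ alternating blocks of predicates of arity at most $k$, starting with $\exists$, followed by a first-order formula. Let $\Pi^1_{j,k}$ be the dual class. For even weights Lemma~\ref{lem:def} uses no function variables, so we obtain:

\begin{cor}
Let $j,j',k,k'\geq1$. Then $\Sigma^1_{j,k}\leq_{\FIN}\Sigma^1_{j',k'}$ iff $j\leq j'$ and $k\leq k'$, and $\Sigma^1_{j,k}\leq_{\FIN}\Pi^1_{j',k'}$ iff $j<j'$ and $k\leq k'$.
\end{cor}

\begin{rem}\label{rem:np}
Removing the dependence of $\varphi$ on $d$ would separate complexity classes. Already for $\pi=(\forall,2)$, a single sentence that works for all $d$ would define a coNP property outside existential second-order logic. By Fagin's theorem~\cite{Fagin74}, this would give $\mathrm{NP}\neq\mathrm{coNP}$.
\end{rem}

\section{Logic Programs}

We return to the programs that motivated the question. Only the disjunctive components of a program need a universal block, so its two arities govern different blocks. The first lemma makes this precise. It combines the componentwise stability test of~\cite{BD94,LRS97} with the stage numbering of~\cite{ALZZ12,ZZ13}.

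\begin{lem}\label{lem:lp2so}
Over finite linearly ordered structures with at least two elements, every sentence of $\DLP^{a,c}_{\mathrm F}$ is equivalent to one of $\SO((\exists,2a+1)(\forall,2c))$. If $c=0$, the second block is omitted.
\end{lem}

\begin{proof}
Quantify the auxiliary symbols existentially, and let $M$ be the set of true intensional atoms. That $M$ is a model of the reduct is a first-order condition. Assume it holds. Call $Y\subseteq M$ \emph{removable} if it is nonempty and $M\setminus Y$ is a model of the reduct. We must express that no set is removable.

Suppose $Y$ is removable. Choose a component $K$ that meets $Y$ and from which no other component meeting $Y$ is reachable. Let $Y_K$ be the part of $Y$ with predicates in $K$. Then $Y_K$ is removable too. To see this, take a rule of the reduct whose body lies in $M\setminus Y_K$. If its head misses $Y_K$, the rule holds because $M$ is a model. Otherwise its body misses $Y$, by the choice of $K$, so its head meets $M\setminus Y$. Hence it suffices to test each component separately.

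For a disjunctive component, quantify $Y$ universally, using predicates of arity at most $c$. For any other component $K$, fix the atoms outside $K$ to their values in $M$. Every rule has at most one head atom in $K$, so a Horn program remains. No set within $K$ is removable iff every true atom of $K$ is derivable in that program. This holds iff these atoms can be given stage numbers such that each is the head of a rule whose body atoms are true and have smaller stages. On a domain of size $n$, $O(n^a)$ stages suffice. They can be represented by tuples of fixed length, compared lexicographically, and assigned by existentially quantified functions of arity at most $a$.
\end{proof}

\begin{lem}\label{lem:so2lp}
Let $F_n$ and $\A_n(x)$ be constructed for $\pi=(\exists,2k)$ and any $d\geq k$. Some sentence of $\NLP^k$ holds in $\A_n(x)$ iff $F_n(x)=1$, and some sentence of $\DLP^k$ holds in $\A_n(x)$ iff $F_n(x)=0$.
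\end{lem}

\begin{proof}
We drop the level subscript. Every $k$-tuple is a cell. Call $X_1,\dots,X_C$ \emph{successful} if each $X_e$ holds of at least one cell of each index, and no $\bar y$ satisfies $\mathrm{sees}(\bar y)\wedge\textsc{win}(\bar y)$. Since $\mathrm{sees}$ is monotone, a successful choice can be thinned to a proper one that is still successful. So a successful choice exists iff $F_n(x)=1$.

The following normal rules, for $e\in[C]$, guess a choice and test it:
\begin{align*}
\neg X'_e(\bar z)&\rightarrow X_e(\bar z), & \neg X_e(\bar z)&\rightarrow X'_e(\bar z),\\
\textsc{same}(\bar z,\bar z')\wedge X_e(\bar z')&\rightarrow H_e(\bar z), & \neg H_e(\bar z)&\rightarrow\bot,\\
\mathrm{sees}(\bar y)\wedge\textsc{win}(\bar y)&\rightarrow\bot.
\end{align*}
For the complement we use saturation, as in~\cite{EGM97}. Take the rules
\begin{align*}
\bar z=\bar z&\rightarrow X_e(\bar z)\vee X'_e(\bar z),\\
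\textsc{first}(\bar z)\wedge X'_e(\bar z)&\rightarrow H_e(\bar z),\\
H_e(\bar z)\wedge\textsc{next}(\bar z,\bar z')\wedge X'_e(\bar z')&\rightarrow H_e(\bar z'),\\
H_e(\bar z)\wedge\textsc{last}(\bar z)&\rightarrow\textsc{bad},\\
\mathrm{sees}(\bar y)\wedge\textsc{win}(\bar y)&\rightarrow\textsc{bad},
\end{align*}
together with $\neg\textsc{bad}\rightarrow\bot$, and $\textsc{bad}\rightarrow P(\bar z)$ for every $P$ among $X_e,X'_e,H_e$.

A stable model must contain $\textsc{bad}$, and hence all intensional atoms. This interpretation is stable iff its reduct has no model without $\textsc{bad}$. In such a model, every index has a cell at which $X'_e$ fails and so $X_e$ holds, and the fifth rule then shows that the $X_e$ are successful. Conversely, a successful choice gives such a model: let $X'_e$ be the complement of $X_e$, and let $H_e$ be least subject to the second and third rules. So a stable model exists iff $F_n(x)=0$.
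\end{proof}

\begin{thm}\label{thm:lp}
Let $a,a'\geq1$, $0\leq c\leq a$ and $0\leq c'\leq a'$. With extensional inputs and all finite vocabularies admitted,
\[
\DLP^{a,c}\leq_{\FIN}\DLP^{a',c'}_{\mathrm F}\quad\text{iff}\quad a\leq a'\text{ and }c\leq c'.
\]
\end{thm}

\begin{proof}
The direction from right to left is immediate. For the converse let $d=\max(a,a',2)$, so that the sentences which Lemma~\ref{lem:lp2so} gives for $\DLP^{a',c'}_{\mathrm F}$ are $d$-bounded.

If $a>a'$, none of them contains $(\exists,2a)$. By Proposition~\ref{prop:main}, none agrees on all the ordered structures $\A_n(x)$ with the normal program of Lemma~\ref{lem:so2lp} for $k=a$.

If $c>c'$, none of their negations contains $(\exists,2c)$. By Proposition~\ref{prop:main} again, none of these sentences agrees on all $\A_n(x)$ with the disjunctive program of Lemma~\ref{lem:so2lp} for $k=c$. In each case the program gives a sentence of $\DLP^{a,c}$.
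\end{proof}

\begin{rem}
Theorem 2 of~\cite{ZZ13} states that $\DLP^k\not\leq_{\FIN}\NLP^{2k-1}_{\mathrm F}$ for $k>1$. For extensional inputs, the case $c'=0$ of Theorem~\ref{thm:lp} replaces $2k-1$ by any constant, already for $k=1$. The other cases exclude partial eliminations of disjunction as well. Over infinite structures, in contrast, the translation of~\cite{ZZ13} lowers the disjunctive arity of every program to $0$.
\end{rem}

\section{Related Works and Conclusion}

The closest results are the arity hierarchy for one block~\cite{Ajtai83}, the joint hierarchy of arity and alternation~\cite{MP96}, and the factor-two separation for programs~\cite{ZZ13,ZZ14}. Monadic existential logic was separated from its complement by Fagin~\cite{Fagin75}, and in the presence of an order by Schwentick~\cite{Schwentick96}. Its first-order closures were studied in~\cite{AFS00}, and the monadic alternation hierarchy in~\cite{MT97}. These monadic results hold over graphs, so they are not subsumed by ours. Theorems~\ref{thm:force} and~\ref{thm:class} are second-order counterparts, at the level of blocks, of the first-order theorems of Rosen~\cite{Rosen05} and He~\cite{He14}.

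The proof draws on several ideas from circuit complexity. Alternating trees as hard functions come from the depth hierarchy theorems~\cite{Sipser83,Hastad86}. Asking whether a set contains a codeword goes back to Andreev~\cite{Andreev85}. Planting a solution in a random instance, and showing that gates ignore parts of it, is Rossman's method for cliques~\cite{Rossman08}. Lin~\cite{Lin26} treats growing patterns at depth three, using a count of minterms like our count of critical sets. Top-down arguments were developed for depths three and four in~\cite{HJP95,GRSS23}, and Lemma~\ref{lem:spread} is the density restoration step of~\cite{GLMWZ16}. What is added here is the walk of Proposition~\ref{prop:main}. At each level it is charged only for gates of one polarity, and it changes polarity by resampling the next level of the game. This is what allows each block to be measured separately.

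We have determined all containments between alternating second-order prefix classes over finite structures when the vocabulary may vary. The separating vocabularies have large arity, and the method gives no information about a fixed vocabulary such as that of graphs. It would be interesting to find the least input arity at which two given prefixes can be told apart.

\end{document}
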